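# Inexact Proximal Gradient Methods for Low-Rank Tensor Recovery: A Sharp Sample Threshold for Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor iterative hard thresholding (TIHT) recovers a low-rank tensor from linear measurements by alternating gradient steps with truncated singular value decompositions. The truncation is only an approximate projection. The convergence theorem of Rauhut, Schneider and Stojanac assumes that it is nearly exact at every iterate, and removing this assumption has been an open problem. We bound the truncation error directly, which also shows that TIHT is an inexact proximal gradient method with an additive error in the subproblem value. Consider tensors of fixed order $d\ge3$, side $n$ and Tucker rank $r\le n^{1/(d-1)}$. We prove that $O(rn^{d/2})$ sub-Gaussian measurements give linear convergence for all such tensors simultaneously, from every low-rank starting point, with no dependence on condition numbers. This order is sharp: with $Cnr\le m\le crn^{d/2}$ Gaussian measurements, TIHT can stay near zero forever, although the restricted isometry property holds. The convergence theorem also covers the tensor train and hierarchical Tucker formats.

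## 1 Introduction

Tensor regression and multiway compressed sensing ask for a low-rank tensor $X_*\in(\mathbb R^n)^{\otimes d}$ given $m\ll n^d$ linear measurements $b\approx\mathcal AX_*$. This is a composite problem

$$\min_X\ f(X)=g(X)+h(X),\tag{1}$$

where $g(X)=\frac12\|\mathcal AX-b\|^2$ and $h$ is the indicator function of the non-convex set $\mathcal M_r$ of tensors of rank at most $r$.

The proximal operator of $h$ is the projection onto $\mathcal M_r$, which is NP-hard for $d\ge3$ (Hillar and Lim 2013). TIHT replaces it by a cheap truncation $H$, such as the truncated higher-order singular value decomposition (HOSVD):

$$Y_k=X_k+\gamma_k\mathcal A^*(b-\mathcal AX_k),\qquad X_{k+1}=H(Y_k).\tag{2}$$

Rauhut, Schneider and Stojanac (2017) proved linear convergence under the tensor restricted isometry property (TRIP) together with the hypothesis

$$\|Y_k-X_{k+1}\|\le(1+\epsilon)\|Y_k-X_*\|\quad\text{for all }k,\tag{3}$$

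where $\epsilon$ is a small multiple of $\|\mathcal A\|_{\rm op}^{-2}$. The standard HOSVD bound gives only the factor $\sqrt d$, and they left the removal of (3) open. Later analyses make assumptions of the same kind (Grotheer et al. 2022; Haselby et al. 2023). This leaves two questions. Does the TRIP alone imply convergence? If not, how many random measurements does TIHT need?

Table 1 lists the guarantees known for other efficient methods. Each either needs more measurements than we do or depends on the condition number $\kappa$, the ratio of the largest to the smallest nonzero singular value of the unfoldings of $X_*$.

**Table 1.** Orders of Gaussian sample sizes for Tucker rank $r\le n^{1/(d-1)}$ and fixed $d$.

| Method | Measurements | Caveat | Reference |
|---|---|---|---|
| Sum of nuclear norms | $rn^{d-1}$ | | see Mu et al. (2014) |
| Square reshaping | $r^{\lfloor d/2\rfloor}n^{\lceil d/2\rceil}$ | | Mu et al. (2014) |
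| Sequential thresholding | $rn^{d-1}$ | | Goulart and Favier (2017) |
| Spectral start, local refinement | $\kappa^2rn^{d/2}$ or more | depends on $\kappa$ | Han et al. (2022); Tong et al. (2022); Luo and Zhang (2024) |
| TIHT | $nr$ | assumes (3) | Rauhut et al. (2017) |
| TIHT | $rn^{d/2}$, sharp | | This paper |

Our results are related to the work of Gu, Wang, Huo and Huang (2018) on inexact proximal steps with a non-convex regularizer. They judge such a step by its additive error $\varepsilon_k$ in the subproblem value, and they use this error only through comparison with one feasible competitor. Their analysis preserves the exact rates when the error is a small multiple of the squared step, which here reads

$$\varepsilon_k\le\alpha\|X_{k+1}-X_k\|^2.\tag{4}$$

We bound the distance from $H(Y_k)$ to $X_*$ directly, and as a corollary obtain conditions under which $H$ satisfies (4) automatically. Comparing each SVD with one competitor built from $X_*$ shows that the large, isotropic part of the perturbation $Y_k-X_*$ cancels. Only its anisotropy and its correlation with low-rank tensors enter $\varepsilon_k$.

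**Contributions.**

1. We prove global linear convergence of TIHT without (3) in the Tucker, tensor train (TT) and hierarchical Tucker (HT) formats. To our knowledge, this is also the first efficient recovery guarantee from $O(rn^{d/2})$ Gaussian measurements that holds for all tensors of Tucker rank $r$, whatever their condition number.
2. We prove a matching lower bound for TIHT with the HOSVD. We also show that the TRIP alone does not imply convergence in any of the three formats.

## 2 Related Works

Value errors in proximal gradient steps were analyzed by Schmidt, Le Roux and Bach (2011) for convex problems and by Gu et al. (2018) for non-convex ones. In compressed sensing, Blumensath (2011) allowed additive errors in the projection. Hegde, Indyk and Schmidt (2015) showed that hard thresholding can fail with an adversarial constant-factor projection. Those results treat the approximate projection as an oracle and do not determine the error of the HOSVD.

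The exponent $d/2$ is familiar from tensor PCA. The observation that the Gram matrix of an unfolded noise tensor is close to a multiple of the identity comes from that literature (Richard and Montanari 2014; Hopkins, Shi and Steurer 2015; Zhang and Xia 2018). So does the failure of a single unfolding below a spectral threshold (Ben Arous, Huang and Huang 2023). In TIHT the perturbation depends on iterates computed from the same measurements, so we need uniform versions of both facts, with no singular value gap.

Luo and Zhang (2024) give evidence from low-degree polynomials that about $n^{d/2}$ Gaussian measurements are needed by any efficient method. Our lower bound concerns one algorithm, but it is unconditional and holds for all iterations. Specially designed measurements, such as Kronecker sketches, form a different problem and are not treated here.

## 3 Preliminaries

Fix $d\ge3$ and $1\le r\le n$. The norm $\|\cdot\|$ is Euclidean on vectors and tensors.

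**Low-rank formats:** For $t\subset\{1,\dots,d\}$, the $t$-unfolding of a tensor is the matrix whose rows are indexed by the modes in $t$.

**Definition 1.** A *format* is a list $t_1,\dots,t_q$ of distinct nonempty proper subsets of $\{1,\dots,d\}$ such that, for $i<j$, either $t_i\subset t_j$ or $t_i\cap t_j=\emptyset$. The set $\mathcal M_r$ consists of the tensors whose $t_j$-unfoldings all have rank at most $r$.

We have $q\le2d$ and $\mathcal M_r\pm\mathcal M_r\subset\mathcal M_{2r}$. The Tucker format uses the singletons. The TT format uses $\{1,\dots,j\}$ for $j<d$. The HT format uses the non-root nodes of a binary dimension tree. In all three we take $t_1=\{1\}$.

**Measurements:** A map $\mathcal A$ has the TRIP on $\mathcal M_\rho$ with constant $\delta$ if $\big|\|\mathcal AZ\|^2-\|Z\|^2\big|\le\delta\|Z\|^2$ for all $Z\in\mathcal M_\rho$.

**Assumption 1.** The data are $b=\mathcal AX_*+\sigma\xi$ with $X_*\in\mathcal M_r$ and $\sigma\ge0$. The entries of $\sqrt m\,\mathcal A$ and $\sqrt m\,\xi$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$.

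Constants $c,C$ depend only on $d$ and $K$ and may change between occurrences.

**Inexact proximal operator:** Following Gu et al. (2018), we write

$$\operatorname{Prox}^{\varepsilon}_{\gamma h}(Y)=\Big\{Z\in\mathcal M_r:\ \tfrac1{2\gamma}\|Z-Y\|^2\le\varepsilon+\min_{W\in\mathcal M_r}\tfrac1{2\gamma}\|W-Y\|^2\Big\}.$$

For iteration (2), $\varepsilon_k$ denotes the least $\varepsilon$ with $X_{k+1}\in\operatorname{Prox}^{\varepsilon}_{\gamma_kh}(Y_k)$.

## 4 Tensor Hard Thresholding Algorithms

We analyze the existing algorithm without modification. Ties among singular values may be broken arbitrarily.

> **Algorithm 1: TIHT**
>
> **Input:** $\mathcal A$, $b$, a starting point $X_0\in\mathcal M_r$, stepsizes $\gamma_k\in[\frac12,\frac32]$.
>
> For $k=0,1,\dots$:
> 1. Set $Y_k=X_k+\gamma_k\mathcal A^*(b-\mathcal AX_k)$.
> 2. Set $X_{k+1}=H(Y_k)$.

### 4.1 Basic Version

In the Tucker format, the HOSVD (De Lathauwer, De Moor and Vandewalle 2000) is

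$$H(Y)=(P_1\otimes\cdots\otimes P_d)Y,$$

where $P_i$ projects onto $r$ leading left singular vectors of the $\{i\}$-unfolding of $Y$. For this version, an *admissible projector* acts as a rank-$r$ orthogonal projector in one mode and as the identity in the others.

### 4.2 Sequential Versions

In any format, set $Y^{(0)}=Y$ and do the following for $j=1,\dots,q$.

1. Merge the indices of $Y^{(j-1)}$ that stem from $t_j$ into one index, of size $\ell_j\ge r$.
2. Let $U_j\in\mathbb R^{\ell_j\times r}$ contain $r$ leading left singular vectors of the resulting unfolding.
3. Let $V_j$ act as $U_j$ on this index and as the identity on the others, and set $Y^{(j)}=V_j^*Y^{(j-1)}$.

The output is $H(Y)=V_1\cdots V_qY^{(q)}$. This includes the sequentially truncated HOSVD (Vannieuwenhoven, Vandebril and Meerbergen 2012), the TT-SVD (Oseledets 2011) and leaves-to-root HT truncation (Grasedyck 2010).

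For these versions, an *admissible projector* is $VV^*$, where $V=V_1\cdots V_j$ for some $1\le j\le q$ is built from arbitrary matrices $U_i$ with orthonormal columns.

For either version, let $D$ be the number of parameters of the format, that is, the total number of entries of $U_1,\dots,U_q,Y^{(q)}$. Then $n\le D\le(2d+1)rn^{d-1}$. Put

$$m_*=\sqrt{D\cdot rn^{d-1}}.$$

This is the geometric mean of the parameter count and the cost of recovering a single-mode unfolding as a matrix. Note that $D\le Cm_*$.

## 5 Convergence Analysis

Theorem 1 bounds the error of one truncation, and Theorem 2 gives the convergence rate. Theorems 3 and 4 show when convergence fails. All proofs are in the Appendix.

### 5.1 Error of the Truncation

For a tensor $F$, define

$$\nu(F)=\max_{Z\in\mathcal M_{2r},\ \|Z\|\le1}\langle Z,F\rangle,\qquad \omega(F)=\max_{\Pi,\Pi'}\langle F,(\Pi-\Pi')F\rangle,$$

where $\Pi,\Pi'$ range over admissible projectors of equal rank.

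**Theorem 1.** *Let $X\in\mathcal M_r$, $Y=X+F$ and $\gamma>0$. For either version of $H$,*

$$\|H(Y)-X\|^2\le(4q+1)\nu(F)^2+2q\,\omega(F).$$

*Moreover, $H(Y)\in\operatorname{Prox}^\varepsilon_{\gamma h}(Y)$ with $\varepsilon=\frac1{2\gamma}\big(\|H(Y)-X\|+\nu(F)\big)^2$.*

**Remark 1.** Neither $\|F\|$ nor any singular value of $X$ appears. The TRIP controls $\nu$. The anisotropy $\omega$ is the additional price of an inexact projection.

### 5.2 Convergence Rate of TIHT

**Theorem 2.** *Under Assumption 1 there is a constant $C$ such that, if $CD\le m\le e^n$, the following holds with probability at least $1-e^{-D}$. For all $X_*\in\mathcal M_r$, all $\sigma\ge0$ and every run of Algorithm 1,*

$$\|X_{k+1}-X_*\|^2+\varepsilon_k\le\theta_k\|X_k-X_*\|^2+C\frac{m_*}m\sigma^2,\qquad \theta_k=C\Big((\gamma_k-1)^2+\frac{m_*}m\Big).\tag{5}$$

*In particular, if $\theta_k\le\frac14$ for all $k$, then*

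$$\|X_k-X_*\|^2\le4^{-k}\|X_0-X_*\|^2+2C\frac{m_*}m\sigma^2.$$

*If also $\sigma=0$, then $\varepsilon_k\le4\theta_k\|X_{k+1}-X_k\|^2$.*

**Remark 2.** With unit steps, $O(m_*)$ measurements therefore give exact recovery of every tensor in $\mathcal M_r$, and the truncation obeys rule (4). The same holds for the normalized stepsizes of Rauhut et al. (2017). These have the form $\|Z\|^2/\|\mathcal AZ\|^2$ with $Z\in\mathcal M_r$, so $(\gamma_k-1)^2\le CD/m$ by (8) below.

### 5.3 Failure Below the Threshold

In the Tucker format with $r^{d-1}\le n$, we have $D\asymp nr$ and $m_*\asymp rn^{d/2}$.

**Theorem 3.** *Consider the basic version with Gaussian $\mathcal A$ and $\sigma=0$. There are $c,C>0$ with the following property. Suppose $r=r(n)$ and $m=m(n)$ satisfy*

$$r^{d-1}\le n,\qquad Cnr\le m\le crn^{d/2}.$$

*Then there is a deterministic $X_*\in\mathcal M_r$ of norm one such that, with probability tending to one as $n\to\infty$, every run of Algorithm 1 with $\|X_0\|\le c$ satisfies*

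$$\|X_k\|\le\tfrac1{10}\quad\text{for all }k.$$

*For $r=1$, any deterministic rank-one tensor of norm one can be used.*

**Remark 3.** When $m/(nr)\to\infty$, these maps have TRIP constants tending to zero (Rauhut et al. 2017). With exact projections and unit steps, comparison with $X_*$ gives $\|X_{k+1}-X_*\|\le2\nu(Y_k-X_*)$, so the iteration converges by (8). The failure is therefore caused by the inexact projection alone.

**Theorem 4.** *Take any of the three formats, either applicable version of $H$, $r=1$ and $\delta\in(0,1)$. For large $n$ there are a map $\mathcal A$ with TRIP constant $\delta$ on $\mathcal M_3$ and a unit tensor $X_*\in\mathcal M_1$ such that the run with $b=\mathcal AX_*$, $X_0=0$ and $\gamma_k=1$ has $\langle X_k,X_*\rangle=0$ for all $k$.*

## 6 Applications

Table 2 evaluates Theorem 2 in the three standard formats. No numerical experiments are reported.

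**Table 2.** Sufficient sample sizes for TIHT, up to constants.

| Format | Order of $D$ | Order of $m_*$ | Matching lower bound |
|---|---|---|---|
| Tucker | $nr+r^d$ | $rn^{d/2}+r^{(d+1)/2}n^{(d-1)/2}$ | For the HOSVD, if $r^{d-1}\le n$ |
| TT | $nr^2$ | $r^{3/2}n^{d/2}$ | Not proved |
| HT | $nr+r^3$ | $rn^{d/2}+r^2n^{(d-1)/2}$ | Not proved |

The Tucker bound is never of larger order than the square reshaping bound. For $d=3$ and $r\le\sqrt n$, it reduces the condition-free sample size from $rn^2$ to $rn^{3/2}$. For TT and HT, reshaping into a matrix can do as well or better when the format contains a balanced unfolding. There, the new point is that TIHT itself converges without (3).

## 7 Conclusion

Our analysis of tensor truncation answers both questions about TIHT. The TRIP alone does not imply convergence. For the HOSVD with Gaussian measurements and $r^{d-1}\le n$, the threshold for global convergence has order $rn^{d/2}$, independently of the condition number.

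We have not determined the threshold for larger ranks or for the sequential truncations. Adversarial noise and entrywise sampling are also outside these results.

## Appendix

We use two standard inequalities in moment form, for $p\ge1$.

- **Bernstein** (Vershynin 2018, Chapter 2). A sum of at most $m$ independent centered variables with sub-exponential norms at most one has $L^p$ norm at most $C(\sqrt{pm}+p)$. A product of two sub-Gaussian variables is sub-exponential.
- **Hanson–Wright** (Rudelson and Vershynin 2013). If $a$ has independent centered entries with variance one and sub-Gaussian norm at most $K$, then for every square matrix $T$,
$$\|\langle a,Ta\rangle-\operatorname{tr}T\|_{L^p}\le C\big(\|T\|_F\sqrt p+\|T\|_{\rm op}\,p\big).$$

### A.1 Error of the Truncation

**Lemma 1.**

(a) *An admissible projector has rank at most $rn^{d-1}$ and maps $\mathcal M_\rho$ into itself for every $\rho\ge r$.*

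(b) *$H(Y)=\Pi Y$ for an orthogonal projector $\Pi$ whose range lies in $\mathcal M_r$.*

(c) *Every $Z\in\mathcal M_{2r}$ can be written as $V_1\cdots V_qB$, where each $U_j$ has $2r$ columns, $\|U_j\|_{\rm op}\le1$ and $\|B\|\le\|Z\|$. These arrays have at most $CD$ entries in total.*

*Proof.* For the HOSVD, (a) and (b) are immediate. For the sequential versions, the rank bound holds because $V_1$ has at most $rn^{d-1}$ columns.

Let $l\ge j$. By Definition 1, $V_1\cdots V_j$ is a tensor product of a map on the indices stemming from $t_l$ and a map on the other indices. So neither it nor its adjoint increases the rank of the $t_l$-unfolding. For $l=j$ the first factor has $r$ columns. Hence a tensor in the range of $V_1\cdots V_j$ has rank at most $r$ at each of $t_1,\dots,t_j$. This proves (a) and (b).

For (c), apply the sequential truncation to $Z$ with $2r$ in place of $r$, padding $U_j$ with zero columns if it has fewer than $2r$ rows. Every unfolding encountered has rank at most $2r$, so nothing is discarded. ∎

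By (a), for admissible $\Pi,\Pi'$, $S=\Pi-\Pi'$, $Z\in\mathcal M_{2r}$ and any tensor $E$,

$$\big|\langle Z+E,S(Z+E)\rangle-\langle E,SE\rangle\big|\le\|Z\|^2+4\|Z\|\,\nu(E).\tag{6}$$

**Proof of Theorem 1.** Write $\nu=\nu(F)$ and $\omega=\omega(F)$. First consider a sequential version. Let $\Pi_0=I$, and let $\Pi_j$ be the admissible projector obtained after step $j$.

The unfolding of $V_{j-1}^*\cdots V_1^*X$ at step $j$ has rank at most $r$. Replace $U_j$ by $r$ orthonormal columns whose span contains its column space. This gives an admissible competitor $\Pi_j'$ with the same rank as $\Pi_j$ and with $\Pi_j'X=\Pi_{j-1}X$.

By optimality of the SVD, $\|\Pi_jY\|^2\ge\|\Pi_j'Y\|^2$. Expanding both sides gives

$$\|\Pi_jX\|^2+2\langle\Pi_jX,F\rangle+\|\Pi_jF\|^2\ge\|\Pi_{j-1}X\|^2+2\langle\Pi_{j-1}X,F\rangle+\|\Pi_j'F\|^2.$$

Put $Z_j=\Pi_{j-1}X-\Pi_jX\in\mathcal M_{2r}$. The ranges of the $\Pi_j$ are nested, so $\|Z_j\|^2\le2\nu\|Z_j\|+\omega$. Therefore

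$$\|Z_j\|^2\le4\nu^2+2\omega.$$

With $\Pi=\Pi_q$ we also have $\|X-\Pi X\|^2=\sum_j\|Z_j\|^2$.

For the HOSVD, compare $P_j$ with a rank-$r$ projector in mode $j$ that fixes $X$. The same calculation bounds $Z_j=X-P_jX$. The mode projectors commute, so $\|X-\Pi X\|^2\le\sum_j\|Z_j\|^2$.

In both cases $\Pi F\in\mathcal M_r$, which gives $\|\Pi F\|\le\nu$. Thus

$$\|H(Y)-X\|^2=\|X-\Pi X\|^2+\|\Pi F\|^2\le(4q+1)\nu^2+2q\omega.$$

Finally, for $W\in\mathcal M_r$,

$$\|Y-W\|^2=\|F\|^2+2\langle F,X-W\rangle+\|X-W\|^2.$$

This is at least $\|F\|^2-\nu^2$ and at most $\|F\|^2+2\nu\|X-W\|+\|X-W\|^2$. Use the lower bound at the exact projection and the upper bound at $W=H(Y)$ to obtain the stated $\varepsilon$. ∎

### A.2 Convergence Rate of TIHT

Put $\mathcal R=\mathcal A^*\mathcal A-I$.

**Lemma 2.** *Let $\Phi$ be a random multilinear form on $s$ normed spaces of total dimension at most $p$. Suppose $\|\Phi(x)\|_{L^p}\le\beta$ at each point $x$ of the product of the unit balls. Then, with probability at least $1-e^{-p}$, the supremum of $|\Phi|$ on this product is at most $2e(1+4s)\beta$.*

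*Proof.* Take a $1/(2s)$-net in each ball. Their product has at most $(1+4s)^p$ points. Changing one argument at a time shows that the supremum is at most twice the maximum over the product net. That maximum has $L^p$ norm at most $(1+4s)\beta$. Now apply Markov's inequality. ∎

**Lemma 3.** *Let $\mathcal A$ have $m$ rows, any number of columns, and entries as in Assumption 1. Fix $z,z'$ of norm at most one and a symmetric $S$ with $\operatorname{tr}S=0$ and $\|S\|_{\rm op}\le1$. For $\max(1,\log m)\le p\le m$,*

$$\|\langle z',\mathcal Rz\rangle\|_{L^p}\le C\sqrt{\frac pm},\qquad \|\langle\mathcal Rz,S\mathcal Rz'\rangle\|_{L^p}\le C\,\frac{\|S\|_F\sqrt p+p}{m}.$$

*Proof.* Let $a_i$ be the rows of $\sqrt m\,\mathcal A$. For $I\subset\{1,\dots,m\}$, put

$$w_i=\langle a_i,z\rangle,\qquad\zeta_i=w_ia_i-z,\qquad F_I=\frac1m\sum_{i\in I}\zeta_i.$$

The $\zeta_i$ are independent and centered, and $F_{\{1,\dots,m\}}=\mathcal Rz$. For fixed $u$, Bernstein's inequality gives $\|\langle u,F_I\rangle\|_{L^p}\le C\sqrt{p/m}\,\|u\|$. This proves the first claim.

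Let $T$ be symmetric with $\|T\|_{\rm op}\le1$, and let $J$ be a uniformly random subset of $I$. The usual decoupling identity is

$$\langle F_I,TF_I\rangle=\frac1{m^2}\sum_{i\in I}\langle\zeta_i,T\zeta_i\rangle+4\,\mathbb E_J\langle F_J,TF_{I\setminus J}\rangle.$$

For fixed $J$, condition on $F_{I\setminus J}$ and use the preceding bound. The last term then has $L^p$ norm at most $C\sqrt{p/m}\,\max_J\big\|\,\|TF_J\|\,\big\|_{L^p}$.

For the diagonal sum, expand

$$\langle\zeta_i,T\zeta_i\rangle=w_i^2\langle a_i,Ta_i\rangle-2w_i\langle a_i,Tz\rangle+\langle z,Tz\rangle.$$

The last two terms have $L^p$ norm at most $Cp$, so they contribute at most $Cp/m$. The first terms contribute, in absolute value, at most

$$\frac1m\Big(\frac1m\sum_iw_i^2\Big)\max_i|\langle a_i,Ta_i\rangle|.$$

The average in parentheses has $L^{2p}$ norm at most $C$, by Bernstein's inequality. By Hanson–Wright and $m^{1/(2p)}\le e$, the maximum has $L^{2p}$ norm at most $C(|\operatorname{tr}T|+\|T\|_F\sqrt p+p)$. The Cauchy–Schwarz inequality now gives

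$$\|\langle F_I,TF_I\rangle\|_{L^p}\le\frac Cm\big(|\operatorname{tr}T|+\|T\|_F\sqrt p+p\big)+C\sqrt{\frac pm}\,\max_J\big\|\,\|TF_J\|\,\big\|_{L^p}.\tag{7}$$

Let $\beta=\max_J\big\|\,\|SF_J\|\,\big\|_{L^{2p}}$, which is finite. Applying (7) with $T=S^2$ gives

$$\beta^2\le\frac Cm(\|S\|_F+\sqrt p)^2+C\sqrt{\frac pm}\,\beta.$$

Hence $\beta\le C(\|S\|_F+\sqrt p)/\sqrt m$. Applying (7) again with $T=S$, whose trace vanishes, proves the second claim for $z'=z$. Polarization gives the general case. ∎

**Lemma 4.** *Put $E(Z,\sigma)=\mathcal RZ+\sigma\mathcal A^*\xi$, and let $CD\le m\le e^n$. With probability at least $1-e^{-D}$,*

$$\nu(E(Z,\sigma))\le C\sqrt{D/m}\,(\|Z\|+\sigma),\tag{8}$$

$$\big|\langle E(Z,\sigma),(\Pi-\Pi')E(Z',\sigma')\rangle\big|\le C\frac{m_*}m(\|Z\|+\sigma)(\|Z'\|+\sigma')\tag{9}$$

*for all $Z,Z'\in\mathcal M_{2r}$, all $\sigma,\sigma'\ge0$ and all admissible $\Pi,\Pi'$ of equal rank.*

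*Proof.* Append $\xi$ to $\mathcal A$ as an extra column, and let $\widetilde{\mathcal R}$ be the corresponding version of $\mathcal R$. Then $E(Z,\sigma)$ is the tensor component of $\widetilde{\mathcal R}(Z,\sigma)$.

Let $V,V'$ be two maps of the form $V_1\cdots V_j$, with the same $j$, built from separate matrices with $r$ columns and operator norm at most one. For the HOSVD, let them instead act by $n\times r$ matrices in the same single mode. Put

$$S=\tfrac12(VV'^*+V'V^*)-n^{-d}\operatorname{tr}(VV'^*)\,I,$$

and extend $S$ by zero on the extra coordinate. Then $S$ is symmetric and traceless, $\|S\|_{\rm op}\le2$ and $\|S\|_F\le\sqrt{rn^{d-1}}$. It is multilinear in the matrices that define $V$ and $V'$.

Let each of $z,z'$ be either the extra unit vector or a tensor $V_1\cdots V_qB$ parametrized as in Lemma 1(c), with $\|B\|\le1$. The expressions

$$\langle z',\widetilde{\mathcal R}z\rangle\qquad\text{and}\qquad\langle\widetilde{\mathcal R}z,S\widetilde{\mathcal R}z'\rangle$$

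give $O(d)$ multilinear forms. Each has $O(d)$ arguments, of total dimension at most $p=C'D$.

We have $\log m\le n\le p\le m$, so Lemmas 2 and 3 apply. For $C'$ large enough, with probability at least $1-e^{-D}$, all forms of the first kind are bounded by $C\sqrt{D/m}$. On the same event, all forms of the second kind are bounded by $C(\sqrt{rn^{d-1}D}+D)/m\le Cm_*/m$.

If $\Pi$ and $\Pi'$ have equal rank, then $\Pi-\Pi'$ is a difference of two operators $S$, because the multiples of $I$ cancel. Bilinearity now gives (8) and (9). ∎

**Proof of Theorem 2.** Work on the event of Lemma 4. Put $\Delta_k=X_*-X_k\in\mathcal M_{2r}$ and $E_k=E(\Delta_k,\sigma)$. Then

$$Y_k=X_*+F_k,\qquad F_k=(\gamma_k-1)\Delta_k+\gamma_kE_k.$$

By (6) and the subadditivity of $\nu$,

$$\nu(F_k)^2+\omega(F_k)\le C\big((\gamma_k-1)^2\|\Delta_k\|^2+\nu(E_k)^2+\omega(E_k)\big).$$

By (8), (9) and $D\le Cm_*$,

$$\nu(E_k)^2+\omega(E_k)\le C\frac{m_*}m\big(\|\Delta_k\|^2+\sigma^2\big).$$

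Theorem 1 now gives (5), and summing a geometric series gives the rate.

If $\sigma=0$ and $\theta_k\le\frac14$, then $\|\Delta_{k+1}\|\le\frac12\|\Delta_k\|$. Hence $\|\Delta_k\|\le2\|X_{k+1}-X_k\|$, and (5) gives the last claim. ∎

### A.3 Failure Below the Threshold

The first lemma is a standard subcritical-spike estimate, in the form we need.

**Lemma 5.** *Let $G$ be an $n\times n^{d-1}$ standard Gaussian matrix and $W=n^{-d/2}(GG^\top-n^{d-1}I)$. Let $Q$ be a deterministic orthogonal projector of rank at most $r=o(n)$. For fixed $\eta>0$, with probability tending to one,*

$$\lambda_r(W)\ge2-\eta\qquad\text{and}\qquad W+Q\preceq(2+\eta)I.$$

*Proof.* Since $n/n^{d-1}\to0$, the empirical spectral distribution of $W$ converges in probability to the semicircle law on $[-2,2]$ (Bai and Yin 1988). This gives the first claim.

We also have $\|G\|_{\rm op}\le n^{(d-1)/2}+\sqrt n+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek 2001). Taking $t=n^{1/4}$ shows that $\lambda_1(W)\le2+\eta/2$ with probability tending to one.

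On this event, put $x=2+\eta$ and $T=(xI-W)^{-1}$. Then $0\prec T\preceq(2/\eta)I$, and the semicircle law gives, in probability,

$$\frac1n\operatorname{tr}T\longrightarrow\frac{x-\sqrt{x^2-4}}2<1.$$

The law of $W$ is orthogonally invariant. Condition on its spectrum. For a fixed unit vector $u$, concentration on the sphere (Vershynin 2018, Chapter 5) gives

$$\mathbb P\big(|u^\top Tu-n^{-1}\operatorname{tr}T|>\tau\big)\le2e^{-cn\tau^2\eta^2}.$$

A $1/4$-net of the unit sphere of the range of $Q$ has at most $9^r=e^{o(n)}$ points. A union bound with a small fixed $\tau$ therefore gives $\|QTQ\|_{\rm op}\le1$ with probability tending to one. This is equivalent to $T^{1/2}QT^{1/2}\preceq I$, that is, $Q\preceq xI-W$. ∎

**Lemma 6.** *There is a constant $C_2$ such that, for all large $r$, some unit tensor $B\in(\mathbb R^r)^{\otimes d}$ satisfies*

$$\langle B,(M_1\otimes\cdots\otimes M_d)B\rangle\le2\prod_{i=1}^d\frac{\operatorname{tr}M_i}r+\frac{C_2}{\sqrt r}\qquad\text{whenever }0\preceq M_i\preceq I.$$

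*Proof.* Let $G$ be a standard Gaussian tensor. For arbitrary $M_i$ with $\|M_i\|_{\rm op}\le1$, put $M=\bigotimes_iM_i$ and consider the multilinear form $r^{-d}(\langle G,MG\rangle-\operatorname{tr}M)$.

For $p=dr^2$, Hanson–Wright bounds its $L^p$ norm by $C(r^{1-d/2}+r^{2-d})\le Cr^{-1/2}$. By Lemma 2, for some realization of $G$ the form is bounded by $Cr^{-1/2}$ uniformly. Taking $M=I$ gives $\|G\|^2\ge r^d/2$ for large $r$. Set $B=G/\|G\|$. ∎

**Proof of Theorem 3.** Fix $\eta\in(0,\frac1{10}]$, a deterministic unit tensor $X_*\in\mathcal M_r$, and deterministic orthogonal projectors $Q_1,\dots,Q_d$ of rank at most $r$. They will be chosen in Step 2.

Assume that $m\le\eta rn^{d/2}$. Assume also that $m/(nr)$ is large enough for Lemma 4 to apply and for (8) to give

$$\nu(\mathcal RZ)\le\frac\eta{10}\|Z\|\qquad(Z\in\mathcal M_{2r}).\tag{10}$$

We show that the iteration never leaves $\{X\in\mathcal M_r:\|X\|\le\eta\}$.

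*Step 1: the HOSVD subspaces nearly miss the $Q_i$.* Let $s=\|\mathcal AX_*\|$. The restriction of $\mathcal A$ to $X_*^\perp$ is independent of $\mathcal AX_*$. Hence

$$\mathcal A^*\mathcal AX_*=s^2X_*+\frac s{\sqrt m}G',$$

where $G'$ is standard Gaussian on $X_*^\perp$. Adding an independent standard Gaussian multiple of $X_*$ to $G'$ gives a standard Gaussian tensor $G$ with

$$\frac s{\sqrt m}G=\mathcal RX_*+\beta X_*.$$

With probability tending to one, $s^2\ge\frac12$ and $|\beta|\le1$. Let $W_i$ be the matrix of Lemma 5 for the $\{i\}$-unfolding of $G$. We work on the intersection of these events, the event of Lemma 4, and the events of Lemma 5 for the $d$ pairs $(W_i,Q_i)$. This intersection does not depend on the run.

Suppose $\|X_k\|\le\eta$, and put $\Delta=X_*-X_k$. Then

$$Y_k/\gamma_k=Z+\mathcal R\Delta,\qquad Z=X_*+(\gamma_k^{-1}-1)X_k\in\mathcal M_{2r},\qquad\|Z\|\le2.$$

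Let $S$ be a difference of two admissible projectors. By (6) and (10),

$$\big|\gamma_k^{-2}\langle Y_k,SY_k\rangle-\langle\mathcal R\Delta,S\mathcal R\Delta\rangle\big|\le C,\qquad\Big|\langle\mathcal RX_*,S\mathcal RX_*\rangle-\frac{s^2}m\langle G,SG\rangle\Big|\le C.$$

Applying (9) to the pairs $(X_*,X_k)$ and $(X_k,X_k)$ gives

$$\big|\langle\mathcal R\Delta,S\mathcal R\Delta\rangle-\langle\mathcal RX_*,S\mathcal RX_*\rangle\big|\le C\eta\,\frac{rn^{d/2}}m.$$

Since $m\le\eta rn^{d/2}$, these three bounds combine to

$$\Big|\gamma_k^{-2}\langle Y_k,SY_k\rangle-\frac{s^2}m\langle G,SG\rangle\Big|\le C\eta\,\frac{rn^{d/2}}m.\tag{11}$$

Take $S=P_i-P_i'$ in mode $i$, where $P_i$ is the HOSVD projector of $Y_k$ and $P_i'$ projects onto $r$ leading eigenvectors of $W_i$. Then

$$\langle Y_k,SY_k\rangle\ge0,\qquad\langle G,SG\rangle=n^{d/2}\operatorname{tr}\big((P_i-P_i')W_i\big).$$

By (11) and Lemma 5, $\operatorname{tr}(P_iW_i)\ge(2-C\eta)r$. Since $Q_i\preceq(2+\eta)I-W_i$, we conclude that

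$$\operatorname{tr}(P_iQ_i)\le C_1\eta r\qquad(i=1,\dots,d),\tag{12}$$

where $C_1$ depends only on $d$.

*Step 2: choice of the signal.* Since $d\ge3$, we can fix $\eta_1\le\frac1{10}$ with $2(C_1\eta_1)^d\le\eta_1^2/50$. Next fix $r_0$ so that Lemma 6 applies for $r\ge r_0$ and $C_2/\sqrt{r_0}\le\eta_1^2/50$. Finally, fix $\eta_2\le\frac1{10}$ with $(C_1\eta_2r_0)^d\le\eta_2^2/25$. Write $\Pi=P_1\otimes\cdots\otimes P_d$.

- If $r>r_0$, take $\eta=\eta_1$. Let $X_*$ be the tensor of Lemma 6, placed in the first $r$ coordinates of each mode, and let $Q_i$ project onto these coordinates. By (12), $\|\Pi X_*\|^2\le2(C_1\eta)^d+C_2/\sqrt r$.
- If $r\le r_0$, take $\eta=\eta_2$. Let $X_*=x_1\otimes\cdots\otimes x_d$ for any unit vectors $x_i$, and let $Q_i=x_ix_i^\top$. By (12), $\|\Pi X_*\|^2=\prod_i\operatorname{tr}(P_iQ_i)\le(C_1\eta r_0)^d$.

In both cases, $\|\Pi X_*\|\le\eta/5$.

*Step 3: invariance.* We have

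$$X_{k+1}=\Pi\big((1-\gamma_k)X_k+\gamma_kX_*+\gamma_k\mathcal R\Delta\big).$$

By Lemma 1(b) and (10), $\|\Pi\mathcal R\Delta\|\le\nu(\mathcal R\Delta)\le0.11\,\eta$. Therefore

$$\|X_{k+1}\|\le\tfrac12\eta+\tfrac32(0.2\,\eta+0.11\,\eta)<\eta.$$

Take $c=\min(\eta_1,\eta_2)$, and take $C$ large enough that (10) holds for both values of $\eta$. Induction on $k$ proves the theorem. ∎

**Proof of Theorem 4.** Let $\tau=\delta/6$, and take $n$ with $\tau^2(n-1)>1$. Define

$$X_*=e_1^{\otimes d},\qquad W=\tau\,e_2\otimes\sum_{j=2}^ne_j^{\otimes(d-1)},\qquad\mathcal AZ=Z+\langle W,Z\rangle X_*.$$

Each of the three formats contains $\{2\}$ or $\{1,2\}$, and the corresponding unfolding of $W$ has operator norm $\tau$. Hence, for $Z\in\mathcal M_3$,

$$|\langle W,Z\rangle|\le\sqrt3\,\tau\|Z\|\le\tfrac\delta3\|Z\|.$$

This gives the TRIP with constant $\delta$.

Suppose $\langle X_k,X_*\rangle=0$. Direct substitution in (2) gives

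$$Y_k=(1-\langle W,X_k\rangle)(X_*+W).$$

If the scalar factor vanishes, then $X_{k+1}=0$. Otherwise, the $\{1\}$-unfolding of $Y_k$ has exactly two nonzero rows. They are orthogonal, and the second is longer because $\tau^2(n-1)>1$. The truncation therefore selects $e_2$ in the first mode, so $\langle X_{k+1},X_*\rangle=0$. Induction from $X_0=0$ finishes the proof. ∎
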